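\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\g{{\mathsf g}}
\def\CA{{\mathcal A}}
\def\CE{{\mathcal E}}
\def\CK{{\mathcal K}}
\def\CN{{\mathcal N}}
\def\HS{{\mathrm{HS}}}
\def\op{{\mathrm{op}}}
\def\TV{d_{\mathrm{TV}}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
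\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Near-Gaussian Elliptic Matrices in Total Variation]{Total Variation Universality for Elliptic Matrices with Symmetric Near-Gaussian Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a fixed number of real or complex elliptic random matrices whose entries have a symmetric density in a small, dimension-independent neighborhood of the Gaussian density, measured by the Hessian of its logarithm. We prove that the joint law of the traces of \emph{all} words in these matrices and their adjoints is mutually contiguous with its Gaussian counterpart. The likelihood ratio is asymptotically an explicit function of the traces of words of length at most four. If the fourth moments of the entries are also Gaussian, the matrices can be coupled so as to be exactly unitarily (or orthogonally) similar to Gaussian elliptic matrices, with probability tending to one. Closeness to the Gaussian density cannot be replaced by smoothness and finitely many matching moments.
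\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

\subsection{Elliptic random matrices}

In Girko's elliptic model \cite{Girko}, the pairs of entries in transposed positions are independent of one another, and the two entries in a pair have correlation $\gamma$. Wu and Yin \cite{WuYin} described the fluctuations of finitely many traces in the Gaussian model, by splitting annular pair partitions into spokes and arcs. We study non-Gaussian entries and all traces at once.

Let $\F=\R$ and $\beta=1$, or $\F=\C$ and $\beta=2$. We regard $\F^r$ as a real Euclidean space with norm $|x|^2=\beta\sum_i|x_i|^2$, so that $\E|x_i|^2=1$ for a standard Gaussian vector. The standard Gaussian measure on any Euclidean space is denoted by $\g$.

\begin{definition}\label{def:admissible}
Let $\delta>0$. A probability measure $e^{V}d\g$ is \emph{$\delta$-admissible} if its covariance is the identity, $V$ is an even $C^2$ function, and
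\begin{equation}\label{eq:hessian}
-\delta e^{|x|}I\le\nabla^2V(x)\le\delta I\qquad\text{for all }x.
\end{equation}
\end{definition}

\begin{example}
For any $\delta>0$, the following laws are $\delta$-admissible when $\varepsilon>0$ is small.
\begin{itemize}
\item The law with Lebesgue density proportional to $\exp(-a|x|^2-\varepsilon|x|^4)$, where $a$ normalizes the covariance.
\item The law of $\sqrt{1-\varepsilon}\,\zeta+\sqrt\varepsilon\,\xi$, where $\zeta$ is standard Gaussian and $\xi$ is an independent, bounded, symmetric vector with identity covariance.
\item The law $(1+\varepsilon\phi)d\g$, where $\phi\in C_c^2$ is even and orthogonal to polynomials of degree at most two. If $\phi$ is also orthogonal to quartic polynomials, the fourth moments are Gaussian.
\end{itemize}
\end{example}

\begin{definition}\label{def:family}
Fix $m\ge1$ and $\gamma_1,\dots,\gamma_m\in(-1,1)$. Let $G_1,\dots,G_m$ be random matrices in $M_N(\F)$, and put
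\[
x_{ij}=\big((G_c)_{ij},(G_c)_{ji}\big)_{c\le m}\in\F^{2m}\quad(i<j),\qquad x_{ii}=\big((G_c)_{ii}\big)_{c\le m}\in\F^m.
\]
Assume that these vectors are independent and centered with identity covariance, that the $x_{ij}$ with $i<j$ have one common law, and that the $x_{ii}$ have another. Neither law depends on $N$. Choose real $a_c,b_c$ with $a_c^2+b_c^2=1$ and $2a_cb_c=\gamma_c$. We call
\[
X=(X_1,\dots,X_m),\qquad X_c=N^{-1/2}(a_cG_c+b_cG_c^*),
\]
an \emph{elliptic family}. It is \emph{$\delta$-admissible} if both laws are. When both laws are Gaussian, the family is denoted by $X^\g$.
\end{definition}

Thus $X^\g$ consists of independent Gaussian elliptic matrices, normalized as in \cite{WuYin}, and $X$ has the same covariance. Matrices with i.i.d.\ entries are included, with $\gamma_c=0$.

Write $[X]$ for the class of $X$ under simultaneous conjugation by $O(N)$ if $\beta=1$, and by $U(N)$ if $\beta=2$. Knowing $[X]$ is equivalent to knowing the traces of all words in the $X_c$ and $X_c^*$ \cite{Procesi}. The class has at least $\beta N^2/2$ real parameters. It determines the eigenvalues, singular values, pseudospectra and eigenvector overlaps of every $*$-polynomial in $X$.

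\subsection{Fluctuations and universality}

Finitely many centered traces of words in $X^\g$ are asymptotically Gaussian, with a covariance governed by complex or real second-order freeness \cite{MingoSpeicher,Redelmeier,WuYin}. For other entry laws, such central limit theorems contain a fourth-cumulant correction. See \cite{KKP,MMPS} for Wigner matrices, \cite{ORourkeRenfrew} for analytic functions of an elliptic matrix, and \cite{CESclt} for smooth eigenvalue statistics of i.i.d.\ matrices.

Finer statistics have been treated separately. Tao and Vu \cite{TaoVu} proved a four moment theorem for local eigenvalue correlations of non-Hermitian matrices with independent entries. The moment condition was removed at the edge by Cipolloni, Erd\H{o}s and Schr\"oder \cite{CESedge}, and in the bulk, for complex entries, by Maltsev and Osman \cite{MaltsevOsman}. Diagonal eigenvector overlaps were treated by Osman \cite{Osman}. For general non-normal polynomials, even the convergence of the eigenvalue distribution is recent \cite{CKMYZ,Han}. For self-adjoint polynomials close to one of the variables, Figalli and Guionnet \cite{FigalliGuionnet} proved local universality in invariant several-matrix models.

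These results suggest a question which does not refer to a particular statistic: \emph{is the fourth-cumulant correction the only way in which $[X]$ remembers the law of the entries?} We show that the answer is yes, in total variation, for $\delta$-admissible families with $\delta$ a small constant, and that it is no in general. Our class of entry laws is much narrower than in the works on independent entries cited above. In return, the conclusion covers every measurable function of $[X]$. We know of no earlier comparison of this kind, even for the full vector of eigenvalues of one non-Hermitian i.i.d.\ matrix.

\subsection{Main results}

Let $\mathcal S_p$ be the space of real-valued linear combinations of traces of words of length $p$ in the $X_c$ and $X_c^*$, regarded as functions on matrices of all sizes. For a homogeneous polynomial $\chi$ in the entries, let $\wick{\chi}$ be its Wick ordering with respect to $X^\g$. Wick ordering removes the contractions inside a trace. Hence
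\[
\langle\chi,\chi'\rangle_{\mathrm{sp}}=\lim_{N\to\infty}\E\big[\wick{\chi}(X^\g)\ \wick{\chi'}(X^\g)\big]
\]
is the part of the covariance formula in \cite[Section 3]{WuYin} in which all pairs are spokes. It is an inner product on $\mathcal S_p$; see Section~\ref{subsec:spokes}. Let $(\chi_i)$ be a union of orthonormal bases of the spaces $\mathcal S_p$, $p\ge1$, and let $\ell_i$ be the length of $\chi_i$. We call $F_i=\wick{\chi_i}$ the \emph{spoke variables}. Let $F$ be the finite vector of those with $\ell_i\in\{2,4\}$. Its coordinates are polynomials in traces of words of length at most four.

Let $\mathbf x$ be the family of $2\times2$ matrices obtained from the upper left corners of the $\sqrt N X_c$ by setting the diagonal to zero. Define $\mathbf x^\g$ in the same way, and put
\begin{equation}\label{eq:parameters}
\begin{aligned}
\theta_i&=\tfrac12\big(\E\chi_i(\mathbf x)-\E\chi_i(\mathbf x^\g)\big)&&\text{if }\ell_i=4,\\
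\Sigma_{ij}&=\tfrac12\big(\E(\chi_i\chi_j)(\mathbf x)-\E(\chi_i\chi_j)(\mathbf x^\g)\big)&&\text{if }\ell_i=\ell_j=2.
\end{aligned}
\end{equation}
All other entries of $\theta$ and $\Sigma$ are zero. These numbers are linear combinations of fourth cumulants of the entries. Let $\Lambda$ be the density of the normal law $\mathsf N(\theta,I+\Sigma)$ with respect to $\mathsf N(0,I)$, on the space in which $F$ takes values.

\begin{theorem}\label{thm:main}
For every $m\ge1$ there is $\delta_0=\delta_0(m)>0$ with the following property. Let $X$ be a real or complex $\delta_0$-admissible elliptic family, and let $\bar L_N$ be the density of the law of $[X]$ with respect to that of $[X^\g]$.
\begin{enumerate}[\rm(1)]
\item For all large $N$, we have $\E\,\bar L_N([X^\g])^2\le3$.
\item The laws of $[X]$ and $[X^\g]$ are mutually contiguous, and under either law
\[
\bar L_N-\Lambda(F)\longrightarrow0\qquad\text{in probability}.
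\]
\item We have
\[
\lim_{N\to\infty}\TV\big([X],[X^\g]\big)=\TV\big(\mathsf N(\theta,I+\Sigma),\mathsf N(0,I)\big).
\]
\end{enumerate}
\end{theorem}

Contiguity means that a sequence of conjugation-invariant events has probability tending to one for $X$ if and only if it does for $X^\g$. Note that $\delta_0$ does not shrink with $N$. Unless $X$ is Gaussian, the laws of $X$ and $X^\g$ themselves are asymptotically singular, by the law of large numbers.

\begin{corollary}[Four moment theorem in total variation]\label{cor:four}
Let $X$ be $\delta_0$-admissible, and suppose that the fourth moments of $x_{12}$ are Gaussian. Then $X$ and $X^\g$ can be coupled so that, with probability tending to one,
\[
X_c=UX_c^\g U^*,\qquad c=1,\dots,m,
\]
for some orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix $U$.
\end{corollary}

For i.i.d.\ entries, only one moment and two traces matter.

\begin{corollary}\label{cor:iid}
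Let $\sqrt NX$ be one matrix with i.i.d.\ entries of a fixed $\delta_0(1)$-admissible law on $\F$. Put $\kappa=\E|\sqrt NX_{12}|^4-(4-\beta)$ and
\[
T_2=\Tr XX^*-N,\qquad T_4=\Tr(XX^*)^2-4\Tr XX^*+2N+\beta-2.
\]
Then, up to an error tending to zero in probability,
\begin{equation}\label{eq:iid}
\log\bar L_N=\frac{\beta^2\kappa}{4(2+\beta\kappa)}\,T_2^2+\frac{\beta\kappa}{4}\,T_4-\frac{\beta\kappa^2}{8}-\frac12\log\Big(1+\frac{\beta\kappa}{2}\Big).
\end{equation}
The distance $\TV([X],[X^\g])$ tends to zero if and only if $\kappa=0$. For every $\kappa$ arising here, $\TV([X],[UX])\to0$, where $U$ is an independent Haar orthogonal or unitary matrix.
\end{corollary}

For example, take $\beta=2$ and $\kappa=0$ in Corollary~\ref{cor:iid}. The entire spectrum of $X$ can then be coupled to equal the Ginibre determinantal process with probability tending to one. By Kostlan's theorem \cite{Kostlan}, the set of the $N$ numbers $N|\lambda_j(X)|^2$ is within $o(1)$, in total variation, of a set of independent Gamma variables with parameters $1,\dots,N$.

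Without moment matching, there is a criterion for universality which involves only the Gaussian model.

\begin{corollary}\label{cor:noise}
Let $X$ be $\delta_0$-admissible, and let $\Psi_N$ be conjugation-invariant measurable functions with values in $[-1,1]$. Let $\tilde X^\g$ be an independent copy of $X^\g$. If, for some fixed $\rho\in(0,1)$,
\[
\cov\big(\Psi_N(X^\g),\,\Psi_N(\rho X^\g+\sqrt{1-\rho^2}\,\tilde X^\g)\big)\longrightarrow0,
\]
then $\E\Psi_N(X)-\E\Psi_N(X^\g)\to0$.
\end{corollary}

The smallness of $\delta_0$ cannot be dropped.

\begin{theorem}\label{thm:singular}
For every $m\ge1$ and $j\ge2$ there is a law $e^Vd\g$ on $\R$, with $V$ even and real analytic and $V''$ bounded, which has the first $j$ Gaussian moments and the following property. If the real orthonormal coordinates of $G_1,\dots,G_m$ are i.i.d.\ with this law, then $\TV([X],[X^\g])\to1$.
\end{theorem}

To prove Theorem~\ref{thm:main}, we expand the likelihood ratio in Wiener chaos. Let $b_k$ be the squared norm of its component of degree $k$. A counting argument gives $b_k\le4^{-k}$ for $k\le cN$, but does not control larger degrees. We therefore consider a random degree with law proportional to $b_k\rho^k$, and show, using the curvature of the group, that its variance is at most $C\delta^2N^2$ for all $\rho\in(0,1)$. When $\delta$ is small, half of the mass can never lie beyond $cN$. Continuity in $\rho$ then bounds the whole sum $\sum_kb_k$.

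Several ingredients come from elsewhere. Identifying a likelihood ratio through its second moment and a few short cycles is the idea of small subgraph conditioning \cite{Janson}. Low-degree parts of likelihood ratios, including invariant ones, are studied in \cite{KWB,KMW}. Curvature is a standard tool for unitary integrals at small coupling \cite{CGM}. Lemma~\ref{lem:reverse} is a version of the reverse heat flow of \cite{EPRSY}. We have not seen elsewhere the passage from low degrees to all degrees through the variance of the degree.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects facts about Gaussian space, concentration and spoke variables. Section~\ref{sec:chaos} estimates the chaos expansion of the likelihood ratio. The results above are proved in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

Since $a_c^2\ne b_c^2$, the map from $(G_c)$ to $X$ is invertible. It commutes with conjugation and preserves the spaces $\mathcal S_p$. We may therefore assume that $X_c=G_c/\sqrt N$. Throughout, $C$ denotes constants depending only on $m$, $N$ is large in terms of $m$, and $\delta\le1/8$.

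\subsection{Gaussian space}

Let $\CE=M_N(\F)^m$, with inner product $x\cdot y=\beta\sum_c\re\Tr(x_c^*y_c)$ and dimension $D=\beta mN^2$. The real and imaginary parts of the entries, multiplied by $\sqrt\beta$, are orthonormal coordinates. We group them into \emph{sites} $a=\{i,j\}$, as in Definition~\ref{def:family}. A site has at most $4m$ coordinates.

Let $h_\alpha$, $\alpha\in\mathbb N_0^D$, be the orthonormal Hermite basis of $L^2(\CE,\g)$. The $k$-th chaos is spanned by the $h_\alpha$ with $|\alpha|=k$. The Wick ordering of a homogeneous polynomial of degree $k$ is its projection onto this chaos. The number operator $\CN=x\cdot\nabla-\Delta$ equals $k$ on the $k$-th chaos, and $Q_t=e^{-t\CN}$ is the Ornstein--Uhlenbeck semigroup.

Let $\CK$ be $SO(N)$ if $\beta=1$ and $SU(N)$ if $\beta=2$. For $U\in\CK$, let $O_U$ be the orthogonal map of $\CE$ given by conjugation, and set
\[
Pf=\int_\CK f\circ O_U\,dU.
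\]
This is the orthogonal projection onto the $\CK$-invariant functions. It preserves each chaos and is a contraction on $L^1$.

For a $\delta$-admissible family, the density of $(G_c)$ with respect to $\g$ is
\[
L=e^H=\prod_af_a(x_a),\qquad f_a=e^{V_a}.
\]
We write $L_k$ for its component in the $k$-th chaos, and $b_k=\|PL_k\|_2^2$. In particular $b_0=1$. The function $\bar L_N$ is the average of $L$ over $O(N)$ or $U(N)$. It equals $PL$ if $\beta=2$, and is a further average of $PL$ if $\beta=1$.

An admissible density $f=e^V$ has Gaussian moments up to order three. Hence its Hermite coefficients of degrees one, two and three vanish. Since $\nabla V(0)=0$, condition \eqref{eq:hessian} gives
\[
|e^{V(x)-V(0)}-1|\le\delta|x|^2e^{|x|+\delta|x|^2/2}.
\]
After normalization we obtain, for small $\delta$,
\begin{equation}\label{eq:small}
\|f_a-1\|_2\le C\delta.
\end{equation}
The same growth bounds show that $L$ and its first two derivatives lie in $L^2$. They also justify the differentiations under the integral sign below.

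\subsection{Concentration}

We use the following consequence of the Bakry--\'Emery criterion \cite[Chapter 5]{BGL} and the moment inequality of Aida and Stroock \cite{AidaStroock}.

\begin{lemma}\label{lem:BE}
Let $e^{-\Phi}d\mathrm{vol}$ be a probability measure on a Euclidean space or a compact connected Riemannian manifold, with $\Phi\in C^2$ and $\mathrm{Ric}+\nabla^2\Phi\ge\lambda>0$. For every integrable, locally Lipschitz $\phi$ and every $p\ge2$,
\[
\|\phi-\E\phi\|_p\le\sqrt{p/\lambda}\ \big\||\nabla\phi|\big\|_p.
\]
\end{lemma}

We give $\CK$ the metric induced by the Hilbert--Schmidt norm. Its Ricci curvature is at least $N/8$ for $N\ge4$ \cite[Appendix F]{AGZ}. For a matrix $A$, put
\[
\|A\|_{(k)}=\max\big\{\|A\|_\op,\ k^{-1/4}\|A\|_\HS,\ k^{-1/2}|\Tr A|\big\}.
\]
For $\xi\in\CE$, let $\|\xi\|_{(k)}=\max_c\|\xi_c\|_{(k)}$. The next lemma is an inequality of Hanson--Wright type; compare \cite{Adamczak}.

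\begin{lemma}\label{lem:HW}
For $k\ge2$ and $\xi,\xi'\in\CE$,
\[
\Big(\int_\CK|\xi\cdot O_U\xi'|^k\,dU\Big)^{1/k}\le\frac{Ck}{N}\,\|\xi\|_{(k)}\|\xi'\|_{(k)}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\phi(U)=\re\Tr(AUBU^*)$ with $\|A\|_{(k)},\|B\|_{(k)}\le1$. Its mean is $\re(\Tr A\Tr B)/N$, which has modulus at most $k/N$. Also,
\[
|\nabla\phi(U)|\le\|AUB\|_\HS+\|BU^*A\|_\HS.
\]
Each term on the right is a $1$-Lipschitz function of $U$ with second moment $\|A\|_\HS^2\|B\|_\HS^2/N\le k/N$. By Lemma~\ref{lem:BE}, each has $L^k$ norm at most $C\sqrt{k/N}$. A second application of Lemma~\ref{lem:BE}, to $\phi$, finishes the proof.
\end{proof}

\subsection{Spoke variables}\label{subsec:spokes}

We recall the genus expansion \cite{MingoSpeicher,Redelmeier,WuYin}. In the Wick expansion of a product of traces of words in $X^\g$, a connected diagram on $v$ traces contributes $O(N^{2-v})$. For $v=2$, the terms of order one are the non-crossing annular diagrams. In the real case, both relative orientations of the two circles occur.

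Two Wick-ordered traces can be joined only by spokes. The limit of $\E[\wick{\Tr w}\,\overline{\wick{\Tr w'}}]$ is therefore the number of rotations taking $w$ to $w'$, plus, if $\beta=1$, the number taking $w^*$ to $w'$. Words related in this way have the same trace. Thus $\langle\cdot,\cdot\rangle_{\mathrm{sp}}$ is positive definite on $\mathcal S_p$.

For a finitely supported multi-index $\nu$, define
\[
\|\nu\|=\sum_i\nu_i\ell_i,\qquad W_\nu=\frac1{\sqrt{\nu!}}\,\wick{\prod_i\chi_i^{\nu_i}}.
\]
Let $h_\nu(F)$ be the normalized Hermite polynomial with index $\nu$, evaluated at the spoke variables of all lengths.

\begin{lemma}\label{lem:spokes}
Under $\g$, the following statements hold.
\begin{enumerate}[\rm(1)]
\item The $F_i$ converge in joint moments to independent standard normal variables, and $\|W_\nu-h_\nu(F)\|_2\to0$ for each $\nu$.
\item If $N>2k$, the $W_\nu$ with $\|\nu\|=k$ span the $\CK$-invariant part of the $k$-th chaos.
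\end{enumerate}
\end{lemma}

\begin{proof}
In a moment of the $F_i$ and $W_\nu$, there is no contraction inside a Wick-ordered factor. Every connected component of a diagram therefore contains at least two traces. In the limit, only diagrams with exactly two traces in each component remain. We obtain a sum over pairings of the $\chi_i$ with no pair inside one Wick-ordered factor, in which a pair $\{\chi_i,\chi_j\}$ has weight $\delta_{ij}$. This is the formula for moments of Hermite polynomials in independent standard normal variables, which proves (1).

An invariant element of the $k$-th chaos is the Wick ordering of its top homogeneous part, and that part is invariant. Polynomial invariants of $O(N)$ and $U(N)$ are generated by traces of words \cite{Procesi}. The groups $SU(N)$ and $U(N)$ have the same conjugation orbits. The additional invariants of $SO(N)$ involve the determinant tensor, which requires at least $N$ matrix indices, whereas only $2k$ are available. This proves (2).
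\end{proof}

\section{The chaos expansion of the likelihood ratio}\label{sec:chaos}

\subsection{Degrees up to a multiple of $N$}

For a multi-index $\alpha$, let $n_a$ be the sum of its entries at the site $a$. We call $a$ \emph{occupied} if $n_a>0$. The coefficient $\langle L,h_\alpha\rangle$ factorizes over sites, and it vanishes unless $n_a\ge4$ at every occupied site. The occupied off-diagonal sites form a simple graph on $\{1,\dots,N\}$.

\begin{lemma}\label{lem:monomial}
Suppose that $|\alpha|=k\ge4$ and that $n_a\ge4$ at every occupied site. If the graph of $\alpha$ has $s_1$ edges and degrees $d_1,\dots,d_N$, then, with $0^0=1$,
\[
\|Ph_\alpha\|_2\le\Big(\frac{Ck}{N}\Big)^{k/2}k^{-s_1}\prod_{i=1}^Nd_i^{d_i}.
\]
\end{lemma}

\begin{proof}
Extend the inner product of $\CE=\R^D$ bilinearly to $\C^D$. For $z\in\C^D$, let
\[
e_z=\frac{\wick{(z\cdot x)^k}}{k!}=\sum_{|\alpha'|=k}\frac{z^{\alpha'}}{\sqrt{\alpha'!}}\,h_{\alpha'}.
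\]
We have $\langle e_z,e_{z'}\rangle=(z\cdot\bar z')^k/k!$ and $e_z\circ O_U^{-1}=e_{O_Uz}$. Lemma~\ref{lem:HW} and $k!\ge(k/e)^k$ give
\begin{equation}\label{eq:coherent}
\|Pe_z\|_2^2=\frac1{k!}\int_\CK(z\cdot O_U\bar z)^k\,dU\le\Big(\frac CN\Big)^k
\quad\text{if }\|\re z\|_{(k)},\ \|\im z\|_{(k)}\le3.
\end{equation}

We recover $h_\alpha$ from $e_z$ by Cauchy's formula. Set $r_a=0$ at unoccupied sites. At occupied sites, set
\[
r_{ii}=\sqrt{n_{ii}/k},\qquad r_{ij}=\sqrt{n_{ij}/k}+(kd_id_j)^{-1/4}\quad(i\ne j).
\]
We claim that the symmetric matrix $r=(r_{ij})$ satisfies $\|r\|_{(k)}\le3$. The matrix with entries $\sqrt{n_{ij}/k}$ has Hilbert--Schmidt norm at most $\sqrt2$ and trace at most $\sqrt k$. The second summand has zero trace, and its squared Hilbert--Schmidt norm is at most $2s_1/\sqrt k\le\sqrt k$. For its operator norm, use
\[
(kd_id_j)^{-1/4}\le\tfrac12\big(k^{-1/2}+(d_id_j)^{-1/2}\big).
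\]
The matrix with entries $k^{-1/2}$ on the edges has Hilbert--Schmidt norm at most one. The matrix with entries $(d_id_j)^{-1/2}$ on the edges is the normalized adjacency matrix, whose operator norm is at most one. This proves the claim.

Let each coordinate of $z$ at the site $a$ be $r_a$ times an independent uniform phase, and let $\omega$ be the vector of phases. The entries of $\re z$ and $\im z$ are bounded in modulus by those of $r$, so \eqref{eq:coherent} applies. Since
\[
h_\alpha=\sqrt{\alpha!}\ \prod_ar_a^{-n_a}\ \E_\omega[\omega^{-\alpha}e_z],
\]
we get $\|Ph_\alpha\|_2\le(C/N)^{k/2}\prod_an_a^{n_a/2}r_a^{-n_a}$, where the products run over occupied sites. A diagonal site contributes $k^{n_a/2}$. At an off-diagonal site, use the second summand of $r_a$ for four factors and the first summand for the others:
\[
n_a^{n_a/2}r_a^{-n_a}\le n_a^{n_a/2}\,kd_id_j\,(k/n_a)^{(n_a-4)/2}=n_a^2\,k^{n_a/2}\,\frac{d_id_j}{k}.
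\]
Multiply these bounds and use $n_a^2\le2^{n_a}$.
\end{proof}

\begin{proposition}\label{prop:low}
There are $c,\delta_1>0$, depending only on $m$, such that every $\delta_1$-admissible family satisfies
\[
\|PL_k\|_2\le2^{-k}\qquad\text{for }0\le k\le cN.
\]
\end{proposition}

\begin{proof}
We may assume $4\le k\le N$. Consider the multi-indices with $s_0$ occupied diagonal sites and $s_1$ occupied off-diagonal sites. Only $s=s_0+s_1\le k/4$ contributes, and $|\langle L,h_\alpha\rangle|\le(C\delta)^s$ by \eqref{eq:small}. Once the occupied sites are fixed, they contain at most $mk$ coordinates, so there are at most $C^k$ choices of $\alpha$.

A simple graph with degrees $(d_i)$ arises from exactly $\prod_id_i!$ pairings of labeled half-edges. Summing over degree sequences gives
\[
\sum_{\text{graphs with }s_1\text{ edges}}\ \prod_id_i!\le(2s_1-1)!!\binom{N+2s_1-1}{2s_1}\le\frac{(2N^2)^{s_1}}{s_1!}.
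\]
Using $d^d\le e^dd!$ and $k^{s_1}/s_1!\le e^k$, we obtain
\[
k^{-s_1}\sum_{\text{graphs with }s_1\text{ edges}}\ \prod_id_i^{d_i}\le C^k(N/k)^{2s_1}.
\]
The diagonal sites can be chosen in $\binom N{s_0}\le e^k(N/k)^{2s_0}$ ways. By Lemma~\ref{lem:monomial} and the triangle inequality,
\[
\|PL_k\|_2\le C^k\sum_{s\le k/4}\delta^s(k/N)^{(k-4s)/2}\le\big(C\max\{\delta^{1/4},(k/N)^{1/2}\}\big)^k.
\]
It remains to choose $c$ and $\delta_1$ small.
\end{proof}

\subsection{The variance of the degree}

For $0\le\rho\le1$, let $Z(\rho)=\sum_kb_k\rho^k$. Let $\mathsf k_\rho$ be an integer-valued random variable with
\[
\mathbb P(\mathsf k_\rho=k)=b_k\rho^k/Z(\rho).
\]

\begin{proposition}\label{prop:variance}
If $\delta$ is small in terms of $m$, then every $\delta$-admissible family satisfies
\[
\var(\mathsf k_\rho)\le C\delta^2N^2\qquad\text{for }0<\rho<1.
\]
\end{proposition}

\begin{proof}
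Let $x,z$ be independent standard Gaussian vectors in $\CE$. For $U\in\CK$, write $O=O_U$ and put
\[
u=O\big(\rho x+\sqrt{1-\rho^2}\,z\big),\qquad Z_U=\E\,e^{H(x)+H(u)}.
\]
By Mehler's formula, $Z(\rho)=\int Z_U\,dU$. Let $\langle\cdot\rangle_U$ denote expectation for the law of $(x,z)$ tilted by $e^{H(x)+H(u)}/Z_U$, and let $\var_U$ and $\cov_U$ refer to the same law. Let $\pi$ be the probability measure $Z_U\,dU/Z(\rho)$ on $\CK$.

\smallskip
\noindent\emph{Step 1: Estimates for fixed $U$.}
The linear maps $(x,z)\mapsto x$ and $(x,z)\mapsto u$ have norm one, and $\nabla^2H\le\delta I$. The tilted law therefore satisfies Lemma~\ref{lem:BE} with $\lambda=1/2$. It is invariant under $(x,z)\mapsto(-x,-z)$, because $H$ is even.

Let $v$ be any of the four vectors
\[
x,\quad u,\quad\delta^{-1}\nabla H(x),\quad\delta^{-1}\nabla H(u),
\]
and let $M$ be any of the matrices $I$, $\delta^{-1}\nabla^2H(x)$, $\delta^{-1}\nabla^2H(u)$. Each $v$ is odd, hence centered. Each $M$ is block diagonal, with one block $M_a$ for each site. We claim that, for every deterministic linear map $B$ of $\CE$,
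\begin{equation}\label{eq:basic}
\big\langle|MBv|^2\big\rangle_U\le C\|B\|_\HS^2,\qquad\big\langle\|M\|_\HS^2\big\rangle_U\le CD.
\end{equation}

For $v=x$ or $v=u$, Lemma~\ref{lem:BE} gives $\|e\cdot v\|_p\le\sqrt{2p}\,|e|$ for all $e\in\CE$ and $p\ge2$. Thus $e^{|x_a|}$ and $e^{|u_a|}$ have bounded fourth moments. By \eqref{eq:hessian}, so does $\|M_a\|_\op$. Minkowski's inequality now gives $\||Me|\|_4\le C|e|$. Applying Lemma~\ref{lem:BE} to $e\cdot\nabla H(x)$ and $e\cdot\nabla H(u)$, we find $\|e\cdot v\|_4\le C|e|$ for all four choices of $v$. The first inequality in \eqref{eq:basic} follows by applying Cauchy--Schwarz to each term of
\[
|MBv|^2\le\sum_a\|M_a\|_\op^2\,|(Bv)_a|^2.
\]
The second follows by summing over sites.

\smallskip
\noindent\emph{Step 2: The curvature of $\pi$.}
Let $A$ be a unit vector in the Lie algebra of $\CK$, and let $\CA$ be the antisymmetric map $(y_c)\mapsto(Ay_c-y_cA)$ of $\CE$. Then
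\begin{equation}\label{eq:ad}
\|\CA\|_\HS^2\le4\beta mN.
\end{equation}
A dot will denote differentiation along the geodesic $s\mapsto e^{sA}U$, with $(x,z)$ fixed. We have $\dot u=\CA u$ and $\dot O=\CA O$. The derivative of $H(u)$ is
\[
J=\nabla H(u)\cdot\CA u,\qquad\text{and}\qquad\nabla_uJ=\nabla^2H(u)\CA u-\CA\nabla H(u).
\]
By \eqref{eq:basic}, \eqref{eq:ad} and Lemma~\ref{lem:BE},
\begin{equation}\label{eq:J}
\langle|\nabla_uJ|^2\rangle_U\le C\delta^2N,\qquad\var_U(J)\le C\delta^2N.
\end{equation}
Since $\dot J=\nabla_uJ\cdot\CA u$, the second derivative of $\log Z_U$ along the geodesic is
\[
\langle\dot J\rangle_U+\var_U(J)\le C\delta N.
\]
For small $\delta$, the measure $\pi$ thus satisfies Lemma~\ref{lem:BE} with $\lambda=N/16$.

\smallskip
\noindent\emph{Step 3: Concentration of the overlap.}
Put $R=\nabla H(u)\cdot O\nabla H(x)$. Its gradient in $(x,z)$ has norm at most
\[
|\nabla^2H(u)O\nabla H(x)|+|\nabla^2H(x)O^T\nabla H(u)|.
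\]
As $\|O\|_\HS^2=D$, we obtain from \eqref{eq:basic} that
\begin{equation}\label{eq:R}
|\langle R\rangle_U|\le C\delta^2D,\qquad\var_U(R)\le C\delta^4D.
\end{equation}
Moreover $\dot R=\nabla_uJ\cdot O\nabla H(x)$. By \eqref{eq:basic}, \eqref{eq:J} and \eqref{eq:R}, the derivative of $\langle R\rangle_U$ along the geodesic satisfies
\[
\big|\langle\dot R\rangle_U+\cov_U(R,J)\big|\le C\delta^2\sqrt{ND}.
\]
By Step 2, the variance of $U\mapsto\langle R\rangle_U$ under $\pi$ is at most $C\delta^4D$. Write $\langle\cdot\rangle=\int\langle\cdot\rangle_U\,d\pi(U)$. Adding the conditional variance in \eqref{eq:R}, we get
\begin{equation}\label{eq:varR}
\langle R^2\rangle-\langle R\rangle^2\le C\delta^4D.
\end{equation}

\smallskip
\noindent\emph{Step 4: Differentiation in $\rho$.}
For $y=\rho x+\sqrt{1-\rho^2}\,z$, the Hermite expansion gives $\partial_\rho\E[f(x)\tilde f(y)]=\E[\nabla f(x)\cdot\nabla\tilde f(y)]$. Applying this identity twice yields $Z'/Z=\langle R\rangle$ and
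\begin{align*}
\frac{Z''}{Z}=\Big\langle R^2&+\Tr\big(\nabla^2H(x)\,O^T\nabla^2H(u)\,O\big)\\
&+O\nabla H(x)\cdot\nabla^2H(u)\,O\nabla H(x)+O^T\nabla H(u)\cdot\nabla^2H(x)\,O^T\nabla H(u)\Big\rangle.
\end{align*}
By \eqref{eq:basic}, the last three terms contribute at most $C\delta^2D$. Together with \eqref{eq:R} and \eqref{eq:varR}, this gives
\[
\var(\mathsf k_\rho)=\rho^2\Big(\frac{Z''}{Z}-\Big(\frac{Z'}{Z}\Big)^2\Big)+\rho\,\frac{Z'}{Z}\le C\delta^2D.\qedhere
\]
\end{proof}

The range of Proposition~\ref{prop:low} and the standard deviation in Proposition~\ref{prop:variance} are both of order $N$. Only the second carries a factor $\delta$, which allows us to combine them.

\begin{corollary}\label{cor:L2}
There is $\delta_2\in(0,\delta_1]$, depending only on $m$, such that $\|PL\|_2^2\le8/3$ for all $\delta_2$-admissible families and all $N\ge N_0(m)$.
\end{corollary}

\begin{proof}
Let $q(\rho)=\mathbb P(\mathsf k_\rho>cN)$. Since $L\in L^2$, this is a continuous function on $[0,1]$, and $q(0)=0$. Suppose that $q(\rho)=1/2$ for some $\rho\in(0,1)$. By Proposition~\ref{prop:low} and $b_0=1$, the conditional mean of $\mathsf k_\rho$ given $\mathsf k_\rho\le cN$ is at most $\sum_kk4^{-k}<1$. On the complementary event, the conditional mean exceeds $cN$. Hence
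\[
\var(\mathsf k_\rho)\ge\tfrac14(cN-1)^2.
\]
For $\delta_2$ small and $N$ large, this contradicts Proposition~\ref{prop:variance}. Therefore $q(1)\le1/2$, and
\[
\|PL\|_2^2=Z(1)\le2\sum_{k\le cN}b_k\le\frac83.\qedhere
\]
\end{proof}

\subsection{Fixed degrees}

Let $\lambda_\nu=\E h_\nu(\zeta')$, where $\zeta'$ is a Gaussian family with mean $\theta$ and covariance $I+\Sigma$. This number vanishes unless $\nu$ is supported on the coordinates of lengths two and four.

\begin{proposition}\label{prop:fixed}
Suppose that the diagonal and off-diagonal densities are admissible and converge in $L^2(\g)$ as $N\to\infty$. Define $\theta$ and $\Sigma$ by \eqref{eq:parameters} for the limiting densities. Then, for every fixed $k$,
\[
\Big\|PL_k-\sum_{\|\nu\|=k}\lambda_\nu h_\nu(F)\Big\|_2\longrightarrow0.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:spokes}, the $W_\nu$ with $\|\nu\|=k$ form a finite, asymptotically orthonormal basis of the invariant part of the $k$-th chaos. It is therefore enough to show that $\langle L,W_\nu\rangle=\E W_\nu(X)$ tends to $\lambda_\nu$.

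Expand $\E\,\wick{\chi_{i_1}\cdots\chi_{i_r}}(X)$, of total length $k$, as a sum over $r$ closed walks on $\{1,\dots,N\}$. Each term is $O(N^{-k/2})$. Wick ordering and expectation both factorize over sites, so a term vanishes unless each visited site is visited at least four times. There are then at most $k/4$ visited sites and at most $k/2$ distinct indices. Only terms with exactly $k/2$ indices contribute to the limit. In these terms the sites are off-diagonal, pairwise disjoint, and visited exactly four times.

Since the sites are disjoint, each walk goes back and forth on one site. A site thus carries either one walk of length four or two walks of length two. For a given grouping of the walks, there are $(1+o(1))(N^2/2)^{k/4}$ choices of sites. If $p$ is a homogeneous quartic polynomial, then matching of the second moments gives
\[
\E\,\wick{p}(\mathbf x)=\E p(\mathbf x)-\E p(\mathbf x^\g).
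\]
The limit is consequently
\[
\sum_\sigma\ \prod_{\{t\}\in\sigma}\theta_{i_t}\prod_{\{t,t'\}\in\sigma}\Sigma_{i_ti_{t'}},
\]
where $\sigma$ runs over the partitions of $\{1,\dots,r\}$ into singletons and pairs. This is the expectation of the corresponding monic Hermite polynomial at $\zeta'$, because
\[
\E\exp\big(t\cdot\zeta'-\tfrac12|t|^2\big)=\exp\big(t\cdot\theta+\tfrac12\,t\cdot\Sigma t\big).\qedhere
\]
\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Corollary~\ref{cor:L2} bounds the degrees above $cN$, but does not show that they are negligible. We suppress them by running the Ornstein--Uhlenbeck flow for a time of order $1/N$, from a slightly modified initial law.

\begin{lemma}\label{lem:reverse}
Let $f$ be a $\delta$-admissible density and let $\varepsilon>0$. For all sufficiently small $t>0$ there is a $2\delta$-admissible density $f^{(t)}$ such that
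\[
\big\|\sqrt{Q_tf^{(t)}}-\sqrt f\,\big\|_2\le\varepsilon t.
\]
Moreover, $f^{(t)}\to f$ in $L^2(\g)$ as $t\to0$.
\end{lemma}

\begin{proof}
Write $f=e^V$. The function
\[
\psi=\CN f/f=x\cdot\nabla V-\Delta V-|\nabla V|^2
\]
is even and belongs to $L^2(f\,d\g)$. For a polynomial $p$ of degree at most two,
\[
\int\psi p\,f\,d\g=\int(\CN p)f\,d\g=\int\CN p\,d\g=0.
\]
Even $C_c^\infty$ functions are dense among the even functions in $L^2(f\,d\g)$, and density persists under finitely many continuous linear constraints. Hence there is an even $\phi\in C_c^\infty$, orthogonal in $L^2(f\,d\g)$ to all such $p$, with $\|\phi-\psi\|_{L^2(f\,d\g)}<\varepsilon$. Put $f^{(t)}=(1+t\phi)f$. This is a $2\delta$-admissible density for small $t$.

Let $g_s=Q_sf^{(s)}$, so that $\partial_sg_s=Q_s(\phi f-\CN f^{(s)})$. By Cauchy--Schwarz, $(Q_sh)^2\le g_s\,Q_s(h^2/f^{(s)})$ for any $h$. Therefore
\[
\int\frac{(\partial_sg_s)^2}{g_s}\,d\g\le\int\frac{(\phi f-\CN f^{(s)})^2}{f^{(s)}}\,d\g\ \longrightarrow\ \|\phi-\psi\|_{L^2(f\,d\g)}^2\qquad(s\to0).
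\]
Thus $\|\partial_s\sqrt{g_s}\|_2\le\varepsilon$ for small $s$. Integrate from $0$ to $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta_0\le\delta_2/2$. By \eqref{eq:small}, we may also arrange that $\|\Sigma\|_\op<1$. Then $\Lambda$ is positive and square integrable, and its Hermite coefficients are the $\lambda_\nu$. Put $\Lambda_n=\sum_{\|\nu\|\le n}\lambda_\nu h_\nu$.

Part (1) follows from Corollary~\ref{cor:L2}, since $\|\bar L_N\|_2\le\|PL\|_2$.

Fix $T>1$. Apply Lemma~\ref{lem:reverse} to the diagonal and off-diagonal densities, with $\varepsilon=T^{-2}$ and $t=T/N$. Let $\tilde L$ be the product of the modified densities. Squared Hellinger distance is subadditive over products, and there are at most $N^2$ sites. Hence, for large $N$,
\[
\|L-Q_t\tilde L\|_1\le2\big\|\sqrt L-\sqrt{Q_t\tilde L}\,\big\|_2\le2N\varepsilon t=2/T.
\]
Now $PQ_t\tilde L=\sum_ke^{-kt}P\tilde L_k$. Proposition~\ref{prop:low} and Corollary~\ref{cor:L2} hold uniformly over admissible densities, so they apply to $\tilde L$. For fixed $n$ and large $N$, they give
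\[
\Big\|\sum_{k>n}e^{-kt}P\tilde L_k\Big\|_2\le2^{-n}+2e^{-cT}.
\]
By Proposition~\ref{prop:fixed}, the sum over $k\le n$ differs from $\Lambda_n(F)$ by $o(1)$ in $L^2$. We let $N\to\infty$ and then $T\to\infty$. Since $\Lambda_n(F)$ is invariant under the full group $O(N)$ or $U(N)$, the resulting bound for $PL$ passes to $\bar L_N$:
\begin{equation}\label{eq:approx}
\limsup_{N\to\infty}\big\|\bar L_N-\Lambda_n(F)\big\|_{L^1(\g)}\le2^{-n}\qquad\text{for every }n.
\end{equation}

Under $\g$, the vector $F$ converges in law to a standard Gaussian vector $\zeta$. The function $\Lambda-\Lambda_n$ is continuous, and $\Lambda_n(\zeta)\to\Lambda(\zeta)$ in $L^2$. It follows from \eqref{eq:approx} that $\bar L_N-\Lambda(F)\to0$ in $\g$-probability. In particular, $\bar L_N$ converges in law to $\Lambda(\zeta)$.

By (1) and Cauchy--Schwarz, invariant events of vanishing probability for $X^\g$ have vanishing probability for $X$. Conversely, for an invariant event $E$ and $\eta>0$,
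\[
\mathbb P(X^\g\in E)\le\g(\bar L_N\le\eta)+\eta^{-1}\mathbb P(X\in E).
\]
As $\Lambda(\zeta)>0$, this proves contiguity in the other direction, and (2) follows. Finally, (1) gives uniform integrability, so
\[
\TV([X],[X^\g])=\tfrac12\|\bar L_N-1\|_1\longrightarrow\tfrac12\E|\Lambda(\zeta)-1|.
\]
This is (3).
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:four}, \ref{cor:iid} and \ref{cor:noise}}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
Here $\theta=0$ and $\Sigma=0$, so $\TV([X],[X^\g])\to0$. Take a maximal coupling of the two classes, and sample each family from its conditional law given its class.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
The two off-diagonal entries of $\mathbf x$ are independent and have Gaussian moments up to order three. A quartic monomial which involves both of them therefore has its Gaussian expectation. Among the polynomials in \eqref{eq:parameters}, monomials involving only one entry arise only from $\Tr(\mathbf x\mathbf x^*)^2$ and $(\Tr\mathbf x\mathbf x^*)^2$. In both cases the difference of expectations is $2\kappa$.

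By Section~\ref{subsec:spokes}, we can include $\sqrt{\beta/2}\,\Tr XX^*$ and $(\sqrt\beta/2)\Tr(XX^*)^2$ in the orthonormal basis, and these are orthogonal to the traces of inequivalent words. For these two elements, the entries of $\Sigma$ and $\theta$ are $\beta\kappa/2$ and $\sqrt\beta\,\kappa/2$, respectively. All other entries vanish. Subtracting the Wick contractions gives
\[
\wick{\Tr XX^*}=T_2,\qquad\wick{\Tr(XX^*)^2}=T_4-\frac{2(2-\beta)}{N}\,T_2.
\]
Since $\Lambda(F)$ has a positive limit in law, Theorem~\ref{thm:main} now gives \eqref{eq:iid} and the criterion $\kappa=0$.

Let $P'$ denote averaging over left and right multiplication by independent Haar matrices. The likelihood ratio of $[UX]$ is $P'L=P'\bar L_N$. The function $\Lambda_n(F)$ depends only on singular values, so $P'$ fixes it. By \eqref{eq:approx}, $\limsup_N\|P'\bar L_N-\bar L_N\|_1\le2^{1-n}$ for every $n$.
\end{proof}

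\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $\Psi_N^\circ=\Psi_N-\E\Psi_N(X^\g)$. The covariance in the hypothesis equals $\sum_{k\ge1}\rho^k\|(\Psi_N^\circ)_k\|_2^2$, so every fixed chaos component of $\Psi_N^\circ$ tends to zero. The polynomial $\Lambda_n(F)$ has degree at most $n$ and bounded $L^2$ norm. Hence $\langle\Psi_N^\circ,\Lambda_n(F)\rangle\to0$. By \eqref{eq:approx}, $\limsup_N|\langle\Psi_N^\circ,\bar L_N\rangle|\le2^{1-n}$ for every $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:singular}}

\begin{proof}
Gauss--Hermite quadrature provides a symmetric random variable $\xi$ which takes finitely many values, say $s$, and has the first $j$ Gaussian moments. Let $\zeta$ be an independent standard normal variable. For $\tau\in(0,1)$, the variable $\sqrt{1-\tau}\,\xi+\sqrt\tau\,\zeta$ has the same first $j$ moments. Its density with respect to $\g$ is $e^V$, with $V$ even and real analytic, and
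\[
V''(x)=1-\frac1\tau+\frac{1-\tau}{\tau^2}\,\var\big(\xi\bigm|\sqrt{1-\tau}\,\xi+\sqrt\tau\,\zeta=x\big)
\]
is bounded.

Give the $D$ coordinates of $(G_c)$ this law. By the law of large numbers, with probability tending to one, $(G_c)$ lies within distance $2\sqrt{\tau D}$ of a deterministic set $\mathcal Y$ of at most $s^D$ points, each of norm at most $2\sqrt D$.

The group $O(N)$ or $U(N)$ has dimension at most $\beta N^2/2\le D/2$. It has a $\sqrt\tau$-net $\mathcal U$ in operator norm with at most $2(C/\sqrt\tau)^{D/2}$ elements. Indeed, the exponential map is $1$-Lipschitz for the operator norm on the Lie algebra, and maps the ball of radius $\pi$ onto the identity component; the usual volume bound applies to that ball. Also,
\[
|O_Uy-O_{U'}y|\le2\|U-U'\|_\op\,|y|.
\]
Let $\mathcal B$ be the union of the closed balls of radius $6\sqrt{\tau D}$ with centers $O_Uy$, for $U\in\mathcal U$ and $y\in\mathcal Y$. With probability tending to one, the whole conjugation orbit of $(G_c)$ is contained in $\mathcal B$. This is an event determined by $[X]$.

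Each of these balls has Gaussian measure at most $(2\pi)^{-D/2}$ times its volume, hence at most $(C\sqrt\tau)^D$. For the Gaussian family, the same event thus has probability at most
\[
\g(\mathcal B)\le2s^D(C/\sqrt\tau)^{D/2}(C\sqrt\tau)^D\le2\big(Cs\tau^{1/4}\big)^D.
\]
This tends to zero if $\tau$ is a sufficiently small constant.
\end{proof}

\end{document}
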